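# Lower Bounds for the Linearization of Flat Two-Input Discrete-Time Systems Around Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-input discrete-time systems with an $(x,u)$-flat output can be linearized by prolongations and prelongations wherever certain ranks are constant. We show that without this regularity, no family of endogenous dynamic feedbacks of bounded dimension suffices. For every even $n\ge4$ we construct an analytic, globally $x$-flat system with $n$ states such that, around each of its equilibria, every linearizing sequence of endogenous feedbacks contains one of dimension at least $n-2$. This is optimal for systems with an analytic forward-flat output $y=\varphi(x)$. In the analytic case we also characterize the $(x,u)$-flat outputs that prolongations and prelongations can make linearizing around an equilibrium, and show that $n-2$ separate prolongation chains may be needed.

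## I. INTRODUCTION

Flatness goes back to Fliess, Lévine, Martin and Rouchon [1]. A flat system can be linearized by a dynamic feedback, and much of the structure theory asks how simple this feedback can be. For continuous-time systems with two inputs and an $(x,u)$-flat output, prolonging one transformed input suffices at generic points [2]. Linearization by successive one-fold prolongations is studied in [3].

In discrete time, flat outputs may involve both forward- and backward-shifts. Every flat system has a linearizing feedback [4, Thm. 3], which is read off from the flat parameterization and has no particular structure. Tests are available for the subclasses of forward-flat systems [5], [6] and backward-flat systems [8]. As a step towards a general test, Schrotshamer, Kolar and Schöberl [7, Props. 9, 12, 14] treat two-input systems with an $(x,u)$-flat output. They replace the general feedback by one chain of forward-shifts (a prolongation) and one chain of backward-shifts (a prelongation). In [9] they extend the forward- and backward-flat cases to more inputs.

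These constructions introduce shifts of the flat output as new coordinates, and so rely on the customary tacit assumption that the ranks involved are constant. Nothing below contradicts them where that assumption holds. However, discrete-time flatness is defined around an equilibrium, and equilibria are not generic points. One might hope to avoid a rank drop by choosing another equilibrium, another flat output, or several chains in succession.

We show that all of these remedies can fail together. Identify $\mathbb R^2$ with $\mathbb C$ and consider, for $k\ge1$, the system
$$
\Sigma_k:\qquad y^+=y+e^{-\mathrm i|u|^2}w_1,\qquad w_j^+=w_{j+1}\ \ (1\le j<k),\qquad w_k^+=u. \tag{1}
$$
It has $n=2k+2$ real states and two real inputs, and $y$ is a global forward-flat output. Our results are the following.

- Around every equilibrium of $\Sigma_k$, every linearization by successive endogenous feedbacks uses one of dimension at least $n-2$. This holds for all smooth feedbacks and all flat outputs, even if feedbacks may also be removed along the way. In particular, no sequence of prolongations and prelongations linearizes $\Sigma_k$ there. There is also a backward-flat counterpart.
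- For analytic two-input systems with an analytic forward-flat output $y=\varphi(x)$, dimension $n-2$ always suffices, and one prolongation suffices if $n\le3$. In this class the bound is therefore sharp, and $\Sigma_1$ is a smallest example.
- In the analytic case, a rank condition decides whether prolongations and prelongations can make a given $(x,u)$-flat output linearizing around an equilibrium. Even when they can, $n-2$ separate prolongation chains may be necessary, whatever flat output is used.

The obstruction differs from the flatness singularities studied in continuous time, e.g. in [10], since the flat parameterization of $\Sigma_k$ is a submersion everywhere. It is a nonlinear relative of Cohn's invertible $2\times2$ matrix that is not a product of elementary matrices [11]. Our proof combines a dimension count at the equilibrium with two adaptations of known ideas. Lemma 7 expresses the tree structure of rank-two lattices [12, Ch. II], and Lemma 8 is in the spirit of the ruled-manifold criterion [13] and its discrete-time counterpart [5].

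Section II fixes the definitions. Section III attaches to each system a codistribution that records its past and studies how feedback changes it. Section IV contains the results.

*Notation.* The $t$-th shift of a variable $h$ is $h_{[t]}=\delta^th$, $t\in\mathbb Z$, and $h_{[s,t]}=(h_{[s]},\dots,h_{[t]})$. Real components carry superscripts, as in $u=u^1+\mathrm iu^2$. The differential of a tuple stands for the differentials of all its real components.

## II. FLATNESS AND DYNAMIC EXTENSIONS

We consider smooth systems
$$
x^+=f(x,u),\qquad \dim x=n,\quad \dim u=2,\quad \operatorname{rank}\partial_{(x,u)}f=n, \tag{2}
$$
near an equilibrium. All maps are smooth germs at the equilibrium, and systems related by invertible state and input transformations are identified. As in [4], choose $\zeta=g(x,u)$ such that $(f,g)$ is a local diffeomorphism, with inverse $(\psi_x,\psi_u)$. Then
$$
(\dots,\zeta_{[-2]},\zeta_{[-1]},x,u,u_{[1]},\dots) \tag{3}
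$$
are coordinates on the space of trajectories. Two systems are *equivalent* if their trajectories, and their equilibria, correspond under mutually inverse time-invariant maps that involve finitely many shifts.

**Definition 1** ([4], [7]). The system (2) is *flat* if it is equivalent to $y^+=v$, $\dim y=2$. The function $y$ of the coordinates (3) is then a *flat output*. It is *$x$-flat* or *$(x,u)$-flat* if it depends only on $x$ or only on $(x,u)$. It is *forward-flat* if neither $y$ nor the parameterization $x=F_x$, $u=F_u$ involves backward-shifts, and *backward-flat* if neither involves forward-shifts.

We call a flat output analytic if both it and its parameterization are analytic. A system is *static feedback linearizable* if state and input transformations bring it to Brunovsky form. We call $y$ a *linearizing output* if the Brunovsky coordinates can be chosen among the shifts of $y^1,y^2$.

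**Definition 2.** An *extension of dimension $e$* of (2) is the closed-loop system of a feedback
$$
z^+=\beta(x,z,v),\qquad u=\alpha(x,z,v),\qquad \dim z=e,\quad\dim v=2,
$$
that is *endogenous*: the closed loop is submersive, and the map from its trajectories to those of (2) is an equivalence.

This is the class of feedbacks in [4, Thm. 3]. It contains the two operations of [7].

- A *prolongation chain* of length $e$ appends $z=\bar u^1_{[0,e-1]}$ to the state, after an invertible input transformation $\bar u=\Phi(x,u)$.
- A *prelongation chain* of length $e$ appends $z=\zeta^1_{[-e,-1]}$, for some choice of $g$.

A chain of length $e$ is a succession of $e$ chains of length one.

**Definition 3.** A *linearizing sequence* for a system is a finite sequence of systems that starts with it and ends with a static feedback linearizable one, such that of any two consecutive members one is an extension of the other. The dimension of that extension is the *dimension of the step*.

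**Remark 4.** The *reversed system* $x^+=\psi_x(x,v)$, called the associated system in [8], has the trajectories of (2) read backwards. Its input is $\zeta_{[-1]}$ and its shift is $\delta^{-1}$. Reversal preserves extensions, their dimensions, and Brunovsky forms. It exchanges prolongations with prelongations, and forward-flatness with backward-flatness.

## III. THE PAST OF A FLAT SYSTEM

To handle smooth feedbacks without constant rank assumptions, we replace every function by its Taylor series at the equilibrium. Let $A$ be the ring of real formal power series at the equilibrium, each involving finitely many of the coordinates (3). It is an integral domain. Let $K$ be its field of fractions and $\Omega$ the $K$-vector space whose basis consists of the differentials of (3).

An equivalence is a change of coordinates in $A$ that commutes with $\delta$. Equivalent systems therefore share $A$, $K$, $\Omega$ and $\delta$. The shift is a semilinear bijection of $\Omega$, so it preserves inclusions and dimensions. Spans and dimensions are over $K$ unless indicated otherwise.

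The *past* and the *future* of (2) are
$$
\mathcal P=\operatorname{span}\{\mathrm dx,\mathrm d\zeta_{[-1]},\mathrm d\zeta_{[-2]},\dots\},\qquad
\mathcal F=\operatorname{span}\{\mathrm dx,\mathrm du,\mathrm du_{[1]},\dots\}.
$$
The past is also spanned by $\mathrm dx$ and the backward-shifts of $\mathrm dx,\mathrm du$. Thus both spaces are independent of $g$ and of state and input transformations. They satisfy
$$
\mathcal P+\mathcal F=\Omega,\qquad \mathcal P\cap\mathcal F=\operatorname{span}\{\mathrm dx\},\qquad \delta\mathcal P=\mathcal P\oplus\operatorname{span}\{\mathrm du\}. \tag{4}
$$

**Lemma 5.** An extension with additional state $z$ has past $\mathcal P'=\mathcal P+\operatorname{span}\{\mathrm dz\}$ and future $\mathcal F'=\mathcal F+\operatorname{span}\{\mathrm dz\}$. In particular, prelongations do not change the past and prolongations do not change the future.

*Proof.* Since $u=\alpha(x,z,v)$, we have $\mathcal P\subset\mathcal P'$ and $\mathcal F\subset\mathcal F'$. By (4),
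$$
\mathcal P'=\mathcal P+(\mathcal P'\cap\mathcal F)\subset\mathcal P+(\mathcal P'\cap\mathcal F')=\mathcal P+\operatorname{span}\{\mathrm dz\}\subset\mathcal P'.
$$
The argument for $\mathcal F'$ is symmetric. ∎

Now fix a flat system with flat output $y$, and put $Y_t=\operatorname{span}\{\mathrm dy_{[s]}:s\le t\}$. A *lattice* is a subspace $Q\subset\Omega$ with $\delta^{-1}Q\subset Q$ and $Y_{-N}\subset Q\subset Y_N$ for some $N$. Since $\dim\delta Q/Y_{-N+1}=\dim Q/Y_{-N}$, every lattice has $\dim\delta Q/Q=2$.

The past of any system equivalent to the given one is a lattice, because an equivalence involves only finitely many shifts. We call these pasts and their shifts *realizable*. For example, all $Y_t$ are realizable.

For a subspace $Q\subset\Omega$, let $Q(0)$ be the real vector space of values at the equilibrium of those forms in $Q$ whose coefficients lie in $A$. Lemma 17 in the appendix shows that realizable lattices lose no dimension at the equilibrium:
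$$
\dim\tilde Q/Q=\dim_{\mathbb R}\tilde Q(0)/Q(0)\qquad\text{for realizable }Q\subset\tilde Q. \tag{5}
$$

The next definition gives a property of lattices that a small step can change only near a chosen reference lattice.

**Definition 6.** A *reference pair* consists of a lattice $M$ and a subspace $M'$ with $M\subset M'\subset\delta M$ and $\dim M'/M=1$. For a lattice $Q$ put
$$
p=\max\{t:\delta^tM\subset Q\},\qquad q=\min\{t:Q\subset\delta^tM\},\qquad \nu(Q)=q-p.
$$
We call $Q$ *aligned* if, for all $t$, the inclusion $\delta^tM\subset Q$ implies $\delta^tM'\subset Q$.

Neither $\nu(Q)$ nor alignment changes when $Q$ is shifted. The lattice $M'$ is aligned and $M$ is not.

**Lemma 7.** For every reference pair the following holds.

(i) $\dim\delta^qM/Q=\dim Q/\delta^pM=\nu(Q)$.

(ii) If exactly one of two lattices $Q\subset\tilde Q$ is aligned, then $\dim\tilde Q/Q\ge\nu(Q)+\nu(\tilde Q)$.

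(iii) If in addition $\dim\tilde Q/Q=1$, then one of the two is a shift of $M$ and the other is a shift of $M'$.

*Proof.* Let $L_t(Q)$ be the image of $\delta^{-t}Q\cap\delta M$ in the two-dimensional space $\delta M/M$. Because $\delta^{-1}Q\subset Q$, we have $L_{t+1}(Q)\subset L_t(Q)$. By the definition of $p$ and $q$, the space $L_t(Q)$ is all of $\delta M/M$ exactly for $t<p$, and it is zero exactly for $t\ge q$. For $p\le t<q$ it is therefore one and the same line.

Adding the dimensions of the $L_t(Q)$ for $t\ge-N$ gives, for large $N$,
$$
\dim Q/\delta^{-N}M=2N+p+q. \tag{6}
$$
This proves (i).

Since $M'\subset\delta M$, the lattice $Q$ is aligned if and only if $\delta^pM'\subset Q$. Equivalently, $p<q$ and the line of $Q$ is $M'/M$.

In (ii), the inclusion gives $p\le\tilde p$ and $q\le\tilde q$. If $\tilde p<q$, then $L_{\tilde p}(Q)\subset L_{\tilde p}(\tilde Q)$ are both lines and hence equal. Then both lattices are aligned or neither is, contrary to the assumption. Thus $\tilde p\ge q$, and (6) yields
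$$
\dim\tilde Q/Q=\nu(Q)+\nu(\tilde Q)+2(\tilde p-q)\ge\nu(Q)+\nu(\tilde Q).
$$

In (iii), the aligned lattice has $\nu\ge1$. By (ii) it has $\nu=1$, and the other has $\nu=0$. The claim follows from (i). ∎

The last lemma constrains all flat outputs at once. Geometrically, it says that circles with different centers cannot share an arc.

**Lemma 8.** Let $\rho=|y_{[1]}-y+c|^2$ with a constant $c\in\mathbb C$. Let $Q$ be a shift of the past of a static feedback linearizable system equivalent to the given one. If $\mathrm dy,\mathrm d\rho\in Q$, then $\mathrm dy_{[1]}\in Q$.

*Proof.* A suitable shift $\sigma$ of the input of the Brunovsky form is a flat output with $Q=\operatorname{span}\{\mathrm d\sigma_{[t]}:t\le0\}$. We use the $\sigma_{[t]}$ as coordinates. Suppose the claim fails. Then some $\xi=\partial/\partial\sigma^j_{[t]}$ with $t\ge1$ satisfies
$$
\xi y=0,\qquad \xi\rho=0,\qquad U:=\xi y_{[1]}\neq0.
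$$
In particular, $y$ depends on some shift of $\sigma^j$. Let $\eta$ be the partial derivative with respect to the lowest such shift. Then $V:=\eta y\ne0$ and $\eta y_{[1]}=0$. As $\xi$ and $\eta$ commute, $\eta U=0$ and $\xi V=0$.

Regard $U$, $V$ and $b=y_{[1]}-y+c$ as vectors in $A^2$. Then $\xi b=U$ and $\eta b=-V$. From $\xi\rho=0$ we get $\langle b,U\rangle=0$, and applying $\eta$ gives $\langle V,U\rangle=0$. Both $b$ and $V$ are orthogonal to $U\neq0$ in $K^2$, so $\det(V,b)=0$. Applying $\xi$ gives $\det(V,U)=0$. Hence
$$
|U|^2|V|^2=\langle V,U\rangle^2+\det(V,U)^2=0.
$$
This is impossible: $A$ is a domain, and a sum of squares of real power series vanishes only if each of them does. ∎

## IV. LINEARIZATION AROUND AN EQUILIBRIUM

### A. Forward-Flat Systems

We first prove the main result.

**Proposition 9.** The system $\Sigma_k$ in (1) has the global analytic forward-flat output $y$. Around each of its equilibria, every linearizing sequence contains a step of dimension at least $2k=n-2$. In particular, no finite sequence of prolongation and prelongation chains renders $\Sigma_k$ static feedback linearizable around any equilibrium.

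*Proof.* Put $a=y_{[1]}-y$ and $\rho=|a|^2$. Along a trajectory, $|w_1|^2=\rho$ and $u=\delta^kw_1$. Therefore
$$
w_1=e^{\mathrm i\rho_{[k]}}a,\qquad w_j=\delta^{j-1}w_1,\qquad u=\delta^kw_1.
$$
Conversely, these formulas turn every sequence $y$ into a trajectory. The system is submersive, since $\partial f/\partial(y,w_2,\dots,w_k,u)$ is invertible. Its equilibria are the points with $w_1=\dots=w_k=u=0$, and $a=0$ at each of them.

Fix an equilibrium and use the coordinates $y_{[s]}$, $s\le0$, and $a_{[t]}$, $t\ge0$. Define
$$
M=Y_0+\operatorname{span}\{\mathrm d\rho,\dots,\mathrm d\rho_{[k-1]}\},\qquad M'=M+Y_1.
$$
Since $\mathrm d\rho_{[-1]}\in Y_0$, the space $M$ is a lattice. Moreover, $\dim M/Y_0=k$, $\dim M'/Y_0=k+1$ and $M'\subset\delta M$. So $(M,M')$ is a reference pair.

*Every realizable lattice $Q$ has $\nu(Q)\ge k$.* Consider a form in $M$ with coefficients in $A$. For each $t\ge0$, its coefficients $c_1,c_2$ of $\mathrm da^1_{[t]},\mathrm da^2_{[t]}$ satisfy
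$$
c_1\,a^2_{[t]}=c_2\,a^1_{[t]}.
$$
Comparing linear terms shows that $c_1$ and $c_2$ vanish at the equilibrium. Thus $M(0)=Y_0(0)$.

Now shift $Q$ so that $q=0$, and choose $N$ with $Y_{-N}\subset Q$. Then $Q(0)\subset Y_0(0)$, so (5) gives $\dim Q/Y_{-N}\le2N$. On the other hand, $\dim M/Y_{-N}=2N+k$. By Lemma 7(i), $\nu(Q)=\dim M/Q\ge k$.

*The past $\mathcal P$ of $\Sigma_k$ is not aligned.* We have $M\subset\mathcal P$, because $y$ and $\rho_{[j-1]}=|w_j|^2$ are functions of the state. But $\partial_uy_{[1]}$ is a nonzero series, so $M'\not\subset\mathcal P$.

*The last past of a linearizing sequence is aligned.* This is Lemma 8 with $c=0$, applied to the shifts of that past.

Some step of the sequence therefore joins an aligned past to a non-aligned one. By Lemma 5, these pasts are nested, with codimension at most the dimension of the step. By Lemma 7(ii), the codimension is at least $k+k$. The last assertion follows because chains split into steps of dimension one. ∎

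The bound cannot be raised.

**Proposition 10.** An analytic system (2) with an analytic forward-flat output $y=\varphi(x)$ has a static feedback linearizable extension of dimension $n-2$. For $n=3$, this extension can be chosen as a one-fold prolongation.

*Proof.* Here $\mathcal F=\operatorname{span}\{\mathrm dy_{[t]}:t\ge0\}$ and $Y_0\subset\mathcal P$. Hence (4) gives
$$
\mathcal P=Y_{-1}\oplus\operatorname{span}\{\mathrm dx\},\qquad\dim\mathcal P/Y_0=n-2. \tag{7}
$$
The spaces $\delta^{-j}\mathcal P+Y_0$ decrease to $Y_0$. Each is obtained from the previous one by applying $\delta^{-1}$ and adding $Y_0$, so the decrease is strict until $Y_0$ is reached. Thus $\mathcal P\subset Y_{n-2}$.

By analyticity, $x=F_x(y_{[0,n-2]})$ and $u=F_u(y_{[0,n-1]})$. As in [4, Thm. 3], complete the submersion $F_x$ to coordinates $(x,z)$ on the space of $y_{[0,n-2]}$, and take $v=y_{[n-1]}$. This extension is in Brunovsky form and has dimension $2(n-1)-n=n-2$.

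For $n=3$ we may write $x=(y,h(y,y_{[1]}))$. After permuting $y^1,y^2$, we have $\partial h/\partial y^2_{[1]}\ne0$ at the equilibrium, so we can take $z=y^1_{[1]}$. This is a function of $(x,u)$ whose differential at the equilibrium is independent of $\mathrm dx$. It is therefore a transformed input. ∎

**Remark 11.** For odd $n\ge5$, prolong one input of $\Sigma_k$ once, where $n=2k+3$. A linearizing sequence for this system extends to one for $\Sigma_k$, so it has a step of dimension at least $n-3$. In the class of Proposition 10, the largest unavoidable step dimension is thus exactly $n-2$ for even $n\ge4$, and $n-3$ or $n-2$ for odd $n\ge5$. We do not determine the odd case.

**Example 12.** The smallest system of the family is
$$
y^+=y+e^{-\mathrm i|u|^2}w,\qquad w^+=u.
$$
The construction of [7, Prop. 9] prolongs $\bar u^1=y^1_{[1]}$ twice. This is an admissible input at generic points, but $\partial_u\bar u^1$ vanishes at every equilibrium. By Propositions 9 and 10, the system can be linearized there by one feedback of dimension two, but not by any number of endogenous feedbacks of dimension one.

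**Remark 13.** A third, uncoupled input removes the obstruction. Add $s^+=u^3$ to $\Sigma_k$ and prolong $u^3$ until the state contains $s_{[0,k-1]}$. Put
$$
\tilde w=e^{-\mathrm is}w_1,\qquad \tau=s-|\tilde w_{[k]}|^2.
$$
The state is now $(y,\tilde w_{[0,k-1]},s_{[0,k-1]})$ and the input is $(\tilde w_{[k]},s_{[k]})$. Prolonging both components of $\tilde w_{[k]}$ by $k$ steps gives the state $(y,\tilde w_{[0,2k-1]},\tau_{[0,k-1]})$ and the input $(\tilde w_{[2k]},\tau_{[k]})$. Finally, prolong $\tau_{[k]}$ by $k$ steps. Since $y_{[1]}-y=e^{\mathrm i\tau}\tilde w$, the result has the Brunovsky state $(y_{[0,2k]},\tau_{[0,2k-1]})$.

This parallels the stable tameness of Nagata's automorphism [14]. We do not know whether Proposition 9 has an analogue for three or more inputs.

### B. Backward-Flat Systems

Reversing $\Sigma_k$ with $\zeta=w_1$ and using Remark 4 gives the counterpart for the class of [7, Prop. 12].

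**Corollary 14.** The system
$$
y^+=y-e^{-\mathrm i|w_k|^2}u,\qquad w_1^+=u,\qquad w_{j+1}^+=w_j\quad(1\le j<k)
$$
has the global backward-flat output $\varphi(x,u)=y-e^{-\mathrm i|w_k|^2}u$, with $\operatorname{rank}\partial_u\varphi=2$. Around each of its equilibria, every linearizing sequence contains a step of dimension at least $n-2$.

### C. Systems with an $(x,u)$-Flat Output

We now determine when shift chains do suffice for a given flat output. Call a finite-dimensional subspace $D\subset\Omega$ *regular* if $\dim_{\mathbb R}D(0)=\dim D$. The given generators of a regular $D$ may well become dependent at the equilibrium, for instance through a common factor.

**Proposition 15.** For an analytic system (2) with an analytic $(x,u)$-flat output $y$, the following are equivalent.

(i) Finitely many prolongation and prelongation chains lead to a system with linearizing output $y$ around the equilibrium.

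(ii) For all $t\ge0$, the following spaces are regular:
$$
D_t^+=\operatorname{span}\{\mathrm dx,\mathrm dy_{[0,t]}\},\qquad D_t^-=\operatorname{span}\{\mathrm dx,\mathrm dy_{[-t-1,-1]}\}.
$$

If they hold and $y=\varphi(x)$ is forward-flat, then at most $n-2$ one-fold prolongations suffice.

*Proof.* Since $y$ is $(x,u)$-flat, we have $Y_{-1}\subset\mathcal P$, $D_t^+\subset\mathcal F$ and
$$
\mathcal P+Y_t=\operatorname{span}\{\mathrm d\zeta_{[-1]},\mathrm d\zeta_{[-2]},\dots\}\oplus D_t^+.
$$
So $D^+_t$ is regular if and only if
$$
\dim_{\mathbb R}(\mathcal P+Y_t)(0)/\mathcal P(0)=\dim(\mathcal P+Y_t)/\mathcal P. \tag{8}
$$
This condition depends only on $\mathcal P$ and $y$. Regularity of $D_t^-$ is the same condition for the reversed system and its $(x,u)$-flat output $y_{[-1]}$, and it depends only on $\mathcal F$ and $y$.

Let $r\ge-1$ be maximal with $Y_r\subset\mathcal P$. We claim that if $t\ge r$ and $\mathcal P\not\subset Y_t$, then
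$$
M=\mathcal P+Y_t,\qquad M'=\mathcal P+Y_{t+1} \tag{9}
$$
is a reference pair. Clearly $M\subset M'\subset\delta M$. If $M'=M$, shifting backwards gives $Y_{r+1}\subset\mathcal P+Y_r=\mathcal P$, which is false. If $M'=\delta M$, then $M=\delta^{-1}M+Y_t$. Iterating gives $M=\delta^{-j}M+Y_t$ for all $j$, so $M=Y_t$, which is also false. This proves the claim.

(i)⇒(ii). By prolonging one input of the final Brunovsky form, we may assume that the final past is some $Y_s$. Equation (8) is trivial for $t\le r$, and it follows from (5) if $\mathcal P\subset Y_t$. In the remaining cases we use the pair (9).

The lattice $\mathcal P$ is not aligned, since it contains $\delta^{r-t}M$ but not $\delta^{r-t}M'$. The lattice $Y_s$ is aligned, since $M\subset Y_j$ forces $j>t$ and hence $M'\subset Y_j$. Split all chains into steps of dimension one. By Lemma 7(iii), $M$ is realizable, and (5) gives (8). Reversal gives the regularity of $D_t^-$.

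(ii)⇒(i). Suppose $\mathcal P\ne Y_r$. By the claim, $\mathcal P$ has codimension one in $\mathcal P_1=\mathcal P+Y_{r+1}$. Since $\mathrm dy_{[r+1]}\in\delta\mathcal P\cap\mathcal F$, the shift $y_{[r+1]}$ is an analytic function of $(x,u)$. By (8), after permuting the inputs,
$$
\mathcal P_1=\mathcal P+\operatorname{span}\{\mathrm du^1+c\,\mathrm du^2\},\qquad c\in A.
$$
The series $c$ is a quotient of two entries of $\partial_uy_{[r+1]}$. A formal power series that is a quotient of convergent ones converges, so $c$ is an analytic function of $(x,u)$.

Choose an analytic first integral $\bar u^1$ of $\partial_{u^2}-c\,\partial_{u^1}$ with $\partial_{u^1}\bar u^1\neq0$ at the equilibrium. By Lemma 5, its one-fold prolongation has past $\mathcal P_1$ and future $\mathcal F$. The output $y$ remains $(x,u)$-flat. Condition (8) persists, because both sides drop by one for $t>r$.

Each such step increases $r$. If initially $\mathcal P\subset Y_N$, then all subsequent pasts lie in $Y_N$. After at most $N-r$ steps, the past is therefore some $Y_s$.

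The same procedure for the reversed system consists of prelongations. It leaves the past unchanged and brings the future to the form $\operatorname{span}\{\mathrm dy_{[t]}:t\ge s_0\}$. Lemma 18 in the appendix now gives (i).

If $y=\varphi(x)$ is forward-flat, the future has this form from the start. In that case $r\ge0$, and $N=n-2$ is admissible by the proof of Proposition 10. ∎

In Example 12, the space $D_1^+=\operatorname{span}\{\mathrm dx,\ u^1\mathrm du^1+u^2\mathrm du^2\}$ is not regular.

Our last result shows that the count $n-2$ in Proposition 15 is optimal. It cannot be lowered by using longer chains, prelongations, or other flat outputs.

Let $n\ge3$ and $\ell=n-2$. With real states $h_1,\dots,h_\ell$ and real inputs $u^1,u^2$, define polynomials by
$$
f_\ell=u^2,\qquad f_{\ell-1}=u^1,\qquad f_{j-1}=h_{j+1}-(f_j)^2\quad(j=\ell-1,\dots,1).
$$
With $y\in\mathbb C$, consider the system
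$$
y^+=y+e^{h_1+\mathrm if_0}-1,\qquad h_j^+=f_j\quad(j=1,\dots,\ell). \tag{10}
$$

**Proposition 16.** Around the origin, (10) has the analytic forward-flat output $y$ and becomes static feedback linearizable after $n-2$ one-fold prolongations. Every linearizing sequence around the origin whose steps are chains contains at least $n-2$ prolongation chains.

*Proof.* The linearization of (10) at the origin consists of two controllable chains, so the system is submersive. Put $a=y_{[1]}-y$ and $h_0=\delta^{-1}f_0$. The system equations are equivalent to
$$
h_1+\mathrm i\,\delta h_0=\log(1+a),\qquad h_{j+1}=\delta h_{j-1}+(\delta h_j)^2\quad(1\le j<\ell), \tag{11}
$$
together with $u=(\delta h_{\ell-1},\delta h_\ell)$. This is a forward-flat parameterization.

Let $M_j=Y_0+\operatorname{span}\{\mathrm dh_1,\dots,\mathrm dh_j\}$ for $0\le j\le\ell$. Then $\mathrm dh_0\in M_0$, and $\mathcal P=M_\ell$ by (7). By (11), the values of $\mathrm dh_1,\mathrm dh_2,\mathrm dh_3,\mathrm dh_4,\dots$ at the origin are the independent covectors
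$$
\mathrm da^1,\ \mathrm da^2,\ \mathrm da^1_{[1]},\ \mathrm da^2_{[1]},\ \dots \tag{12}
$$
Hence $\dim M_j/Y_0=j$, and $M_j(0)$ is spanned by $Y_0(0)$ and the first $j$ members of (12). In particular,
$$
M_{j+2}(0)=\delta M_j(0)\qquad(0\le j\le\ell-2). \tag{13}
$$

Equation (11) also gives $M_j\subset\delta M_{j-1}$. So $(M_j,\delta M_{j-1})$ is a reference pair for $j=1,\dots,\ell$. We call a lattice *$j$-aligned* if it is aligned for this pair.

*For $j<\ell$, a $j$-aligned lattice is $(j+1)$-aligned.* Suppose a shift $Q$ of it contains $M_{j+1}$. Then $Q$ contains $\delta M_{j-1}$, and hence $\delta\,\mathrm dh_{j-1}$. It also contains
$$
\mathrm dh_{j+1}=\delta\,\mathrm dh_{j-1}+2(\delta h_j)\,\delta\,\mathrm dh_j.
$$
Since $\delta h_j\ne0$ in $K$, it follows that $\delta M_j\subset Q$.

This has three consequences.

- The initial past $M_\ell$ is not $\ell$-aligned, so it is not $j$-aligned for any $j$.
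- The final past of a linearizing sequence is $1$-aligned by Lemma 8 with $c=1$, so it is $j$-aligned for all $j$.
- For $i<j$, the lattice $M_i$ is $j$-aligned and $M_j$ is not, so they are not shifts of each other.

All $\ell$ alignment properties must change along the sequence, and prelongations change none. It remains to show that a prolongation chain changes at most one.

The intermediate pasts of such a chain are $Q_i=Q_0\oplus\operatorname{span}\{\mathrm d\bar u^1_{[0,i-1]}\}$. The spaces $Q_i(0)$ are distinct. None of them contains the value of $\mathrm d\bar u^2$, whereas all their positive shifts do. So no two of the $Q_i(0)$ are shifts of each other.

If the chain changed two alignment properties, then by Lemma 7(iii) shifts of at least three different $M_j$ would occur among the $Q_i$. These are three different members of the chain, and two of their indices $j$ have the same parity. This contradicts (13) and proves the lower bound.

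For the upper bound, prolong successively $\delta h_{\ell-1},\delta^2h_{\ell-2},\dots,\delta^\ell h_0$, once each. Suppose the past after $s<\ell$ steps is $Q=\delta^sM_{\ell-s}$. The differential of the next function lies in $\delta Q\cap\mathcal F$, so that function depends only on the current state and input. Its differential at the origin is member $\ell+s+1$ of (12), while $Q(0)$ is spanned by $Y_0(0)$ and the first $\ell+s$ members. The function is therefore a transformed input.

Its prolongation has past $\delta^{s+1}M_{\ell-s-1}$, by Lemma 5 and a dimension count. After $\ell$ steps the past is $Y_\ell$, and Lemma 18 applies. ∎

## APPENDIX

**Lemma 17.** Realizable lattices $Q\subset\tilde Q$ satisfy (5).

*Proof.* In suitable coordinates, $Q$ is spanned by some of the coordinate differentials. Take forms in $\tilde Q$ with coefficients in $A$ whose values are independent modulo $Q(0)$. Their coefficient matrix with respect to the remaining differentials has a maximal minor that is nonzero at the equilibrium. The forms are therefore independent modulo $Q$, and
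$$
\dim_{\mathbb R}\tilde Q(0)/Q(0)\le\dim\tilde Q/Q.
$$
Choose $s\ge0$ with $\tilde Q\subset\delta^sQ$. The same inequality holds for this pair. By (4), the two left-hand sides add up to $2s$, and so do the two right-hand sides. Both inequalities are thus equalities. ∎

**Lemma 18.** Let $y$ be an analytic flat output of an analytic system with $\mathcal P=Y_s$ and $\mathcal F=\operatorname{span}\{\mathrm dy_{[t]}:t\ge s_0\}$. Then $y$ is a linearizing output.

*Proof.* By (4),
$$
\operatorname{span}\{\mathrm dx\}=\operatorname{span}\{\mathrm dy_{[s_0,s]}\},\qquad
\operatorname{span}\{\mathrm dx,\mathrm du\}=\operatorname{span}\{\mathrm dy_{[s_0,s+1]}\}.
$$
By analyticity, $x$ is a function of the $n$ variables $y_{[s_0,s]}$, and $(x,u)$ is a function of the $n+2$ variables $y_{[s_0,s+1]}$. The differentials $\mathrm dx,\mathrm du$ are independent at the equilibrium, so both maps are local diffeomorphisms. They transform the system into Brunovsky form. ∎
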